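# Two, Three or Four Counters: The Minsky Encoding into Abstract Persuasion Argumentation under Imperfect Simultaneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arisaka's encoding of Minsky machines into Abstract Persuasion Argumentation (APA) performs a counter operation by two simultaneous conversions, although APA lets either occur alone. Suppose this happens in at most $f(n)$ of any $n$ consecutive steps on a counter between its successful zero tests, where $f\ge1$ is non-decreasing. We ask how many counters deterministic machines need for the encoding to be Turing-complete, with output and halting correct on every such run. Two suffice iff $f$ is bounded. Three suffice if $\sum f(n)/n^2<\infty$, and do not if $f(n)\log n/n\to\infty$. Four suffice whenever $f(n)<n$ for some $n$.

## 1 Introduction

In APA [2], arguments convert one another, and a transition executes any non-empty set of the available conversions. Arisaka [1] encodes two-counter Minsky machines [10] in APA and exhibits a run that follows the machine. On that run, an instruction converts a counter's argument at the very moment when the counter's argument converts the instruction. If only one of the two conversions is executed, the operation is repeated or lost. We call this a *slip*.

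In this work, we ask how much simultaneity the encoding needs. We keep the encoding, limit the slips by a budget $f$, and let $\kappa(f)$ be the least number of counters with which it is Turing-complete on all runs within the budget. For deterministic machines, and for simulations that preserve output as well as halting, we obtain:

| Budget | $\kappa(f)$ |
|---|---|
| $f$ bounded | 2 |
| $f$ unbounded and $\sum f(n)/n^2<\infty$ | 3 |
| $f(n)\log n/n\to\infty$ and $f(n)<n$ for some $n$ | 4 |
| $f(n)\ge n$ for all $n$ | $\infty$ |

Thus a budget of order $n/\log^a n$ needs exactly three counters if $a>1$, and exactly four if $0<a<1$. For the remaining budgets, such as $n/\log n$, we prove only that $\kappa(f)\in\{3,4\}$. The main work is the failure of three counters, which cannot even print the Thue–Morse word reliably.

The closest earlier models are counter machines with lossy [8] or incrementing [7] errors, which go in one direction and are not limited in frequency. Çapuni and Gács build fault-tolerant Turing machines [5, 6], and ask in [6] about the limits of counter machines under random faults. For several classes of dynamical systems, robustness to small perturbations is known to imply decidability [3, 4]. We know of no earlier trade-off between the rate of faults and the number of counters.

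## 2 Technical Backgrounds

**Minsky machines.** A $k$-counter machine has finitely many states. Every state $q$ other than the halting state has exactly one instruction, of one of two kinds.

- $(q,i,q',\epsilon)$ increments counter $i$ and goes to $q'$.
- $(q,i,q',q'')$ goes to $q'$ if counter $i$ is 0, and otherwise decrements it and goes to $q''$.

A configuration consists of a state and $k$ counter values. A state may carry a label 0 or 1, which is printed whenever its instruction is begun.

Two-counter machines simulate Turing machines [10], and so can print any computable infinite word. One such word, the Thue–Morse word, is *cube-free*: it has no factor $vvv$ with $v$ non-empty [11]. An infinite cube-free word is not ultimately periodic, so its suffixes are pairwise distinct.

**APA and the encoding.** The encoding of [1] has no attacks or inducements, so the following fragment of APA suffices. A conversion $(a_1,a_2,a_3)$ is enabled when $a_1$ and $a_2$ are visible. A transition selects a non-empty set of enabled conversions, hides their second components, and then makes their third components visible.

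There are arguments $\sigma^i(n)$ for counter values, $\sigma^Q(q)$ for states, and $\sigma^{\mathcal I}(\iota),\sigma^{\mathcal Ic}(\iota)$ for instructions. An instruction $\iota$ as above contributes these conversions.

- *Start:* $(\sigma^{\mathcal I}(\iota),\sigma^Q(q),\sigma^{\mathcal Ic}(\iota))$.
- *Push:* $(\sigma^{\mathcal Ic}(\iota),\sigma^i(n),\sigma^i(n+1))$ for an increment. For a decrement, $n>0$ and $n-1$ replaces $n+1$.
- *Release:* $(\sigma^i(n),\sigma^{\mathcal Ic}(\iota),\sigma^Q(q'))$ for an increment. For a decrement, $n>0$ and $q''$ replaces $q'$.
- *Zero:* $(\sigma^i(0),\sigma^{\mathcal Ic}(\iota),\sigma^Q(q'))$ for a decrement.

A configuration is represented by making visible its state, its counter values and all $\sigma^{\mathcal I}(\iota)$. For $k=2$, this is the construction of [1].

**Slips.** An *exchange* on counter $i$ is a transition at which a push and a release for that counter are enabled. It is a *slip* if only one of them is executed. The run without slips is the *exact* run, and is the one considered in [1].

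A *budget* is a non-decreasing $f:\{1,2,\dots\}\to[1,\infty)$. A run is an *$f$-run* if, for each counter, any $n$ consecutive exchanges on it, with no zero of that counter between them, include at most $f(n)$ slips. An $f$-run can always be continued without slips, so a maximal one is infinite or halts.

We let $\kappa(f)$ be the least $k$ with the following property, or $\infty$ if there is none. For every two-counter machine $M_0$ there are a $k$-counter machine $M$ and a computable map $\mathrm{enc}$ on configurations such that every maximal $f$-run of $M$ from $\mathrm{enc}(\xi)$ prints the same word as the exact run of $M_0$ from $\xi$, and halts iff that run does.

## 3 Encoding of Minsky Machines under Slips

Assume $f(h)<h$ for some $h$. This holds if $\sum f(n)/n^2<\infty$, since monotonicity then gives $f(n)=o(n)$. Take $n$ consecutive exchanges on a counter, with no zero of it between them, executing $n_1$ pushes and $n_2$ releases. At least $\lfloor n/h\rfloor$ of them are not slips, so

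$$\max(n_1,n_2)\le n<h(\min(n_1,n_2)+1),\qquad |n_1-n_2|\le f(n).\tag{1}$$

In particular, every instruction ends, and so does the emptying of a counter.

The routine $\mathsf{Tr}_{a/b}(X,Y)$, for an empty counter $Y$, repeats $b$ decrements of $X$ and $a$ increments of $Y$ until $X$ has a zero. By (1), it turns a large value $v$ of $X$ into a value $v'$ of $Y$ with

$$\frac{av}{2h^2b}\le v'\le\frac{2h^2av}{b},\qquad v'=\frac{av}{b}+O(f(Cv)),\tag{2}$$

for a constant $C$. The transfer is *$S$-short* if fewer than $S$ decrements succeed, which the finite control can detect. If it is $S$-short then $v<hS$, and otherwise $v>S/h-1$.

A *gauge* is a counter $X$ with terminating routines $\mathsf{Init}$, $\mathsf{Up}$ and $\mathsf{Down}$. They may use scratch counters, which are empty between calls. We require a constant $E$ such that, on every $f$-run, after $\mathsf{Init}$ on an empty $X$ and $j$ calls of $\mathsf{Up}$, successive calls of $\mathsf{Down}$ answer *yes* between $j-E$ and $j+E$ times, and then answer *no*, leaving $X$ empty.

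**Theorem 1 (Sufficiency).** *For a budget $f$, we have $\kappa(f)\le2$ if $f$ is bounded, $\kappa(f)\le3$ if $\sum f(n)/n^2<\infty$, and $\kappa(f)\le4$ if $f(h)<h$ for some $h$.*

*Proof.* Two gauges sharing their scratch counters are enough. Following Minsky [10], represent the counter values of $M_0$ by $z=2^{n_1}3^{n_2}$. Take $E$ integral, put $D=2E+1$, and store $z$ by $\mathsf{Init}$ and $Dz$ calls of $\mathsf{Up}$.

When the gauge is read, exactly $z$ of the answers *yes* have an ordinal congruent to $E+1$ modulo $D$. The machine can therefore move $z$ exactly to the second gauge, noting $z\bmod 6$. It then moves it back multiplied by $2$, $3$, $1/2$, $1/3$ or $1$. This simulates one instruction of $M_0$, whose label is printed once at the beginning. The map $\mathrm{enc}$ is computed by storing $z$ without slips.

It remains to build gauges with no, one and two scratch counters.

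**Case 1** ($f$ bounded). $\mathsf{Init}$ does nothing, $\mathsf{Up}$ increments, and $\mathsf{Down}$ attempts a decrement. By (1), $E=\lceil2\sup f\rceil$ works.

**Case 2** ($\sum f(n)/n^2<\infty$). Let $S$ be large.

- $\mathsf{Init}$ makes $S$ increments.
- $\mathsf{Up}$ is $\mathsf{Tr}_2(X,Z)$ followed by $\mathsf{Tr}_1(Z,X)$.
- $\mathsf{Down}$ runs $\mathsf{Tr}_{1/2}(X,Z)$. If this is $S$-short, it empties $Z$ and answers *no*. Otherwise it runs $\mathsf{Tr}_1(Z,X)$ and answers *yes*.

By (2), $\mathsf{Up}$ and a successful $\mathsf{Down}$ change $\log_2v$ by $+1$ and $-1$ respectively, with error $O(f(C'v)/v)$ for a constant $C'$. For large $S$ the error is below $1/2$, so an ascent or descent visits each interval $[2^i,2^{i+1})$ at most twice. Its total error is $O(\sum_i f(2^i)/2^i)$, which is finite by condensation. The ascent begins, and the descent ends, at bounded positive values. Their lengths thus differ by $O(1)$.

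**Case 3** ($f(h)<h$). Put $a=8h^4$, and take $S$ large and $S'$ much larger. Let $\mathsf{Grow}$ be $\mathsf{Tr}_a(Y,Z)$ followed by $\mathsf{Tr}_1(Z,Y)$. Let $\mathsf{Shrink}$ be the same with $1/a$ for $a$, except that it empties $Z$ and fails if its first transfer is $S$-short. By (2), these routines multiply, respectively divide, a large value by a factor between 2 and a constant.

- $\mathsf{Init}$ makes $S'$ increments.
- $\mathsf{Up}$ increments $Y$ $S$ times, empties $X$ while calling $\mathsf{Grow}$ after each successful decrement, and runs $\mathsf{Tr}_1(Y,X)$.
- $\mathsf{Down}$ runs $\mathsf{Tr}_1(X,Y)$. If this is $S'$-short, it empties $Y$ and answers *no*. Otherwise it calls $\mathsf{Shrink}$ until failure, increments $X$ after each success, and answers *yes*.

If $\mathsf{Up}$ takes $v$ to $v'$, or a successful $\mathsf{Down}$ takes $v'$ to $v$, then $e^{v/C}\le v'\le e^{Cv}$, with $C\ge1$ independent of $S'$. For large $S'$ both values are large, and so

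$$v'>v,\qquad \frac{v'}{2C}\ge\exp\frac{v}{2C},\qquad 2Cv'\le\exp(2Cv).$$

Hence a chain $v_0,\dots,v_j$ of such values with $v_0$ bounded satisfies $\log^*v_j=j+O(1)$, where $\log^*$ is the iterated logarithm. The ascent and the reversed descent are two such chains with the same last term. Their lengths again differ by $O(1)$. ∎

## 4 Limits of the Encoding

**Theorem 2 (Necessity).** *Let $f$ be a budget. Suppose all maximal $f$-runs of a $k$-counter machine $M$ from some configuration $\xi_0$ print the same infinite cube-free word $w$. Then:*

*(a) $k\ge2$, and $f(h)<h$ for some $h$;*

*(b) $k\ge3$ if $f$ is unbounded;*

*(c) $k\ge4$ if $f(n)\log n/n\to\infty$.*

The proof occupies this section. The plan is to use slips to force the machine to repeat itself.

Call a finite $f$-run *settled* if each slip is followed, within the run, by a zero of the same counter. A settled run followed by an $f$-run is an $f$-run. A configuration is *live* if a settled run from $\xi_0$ ends in it. We use two facts.

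**(L1)** A maximal $f$-run from a live configuration prints a suffix of $w$. Its output is thus neither finite nor ultimately periodic, and anything it repeats three times in succession prints nothing.

**(L2)** Given finitely many configurations and words, we may assume that none of the configurations is live, and that none of the words is the output of a maximal $f$-run from a live configuration.

For (L2), each given word, and the exact output from each given configuration, equals the suffix of $w$ at no more than one offset. Move $\xi_0$ along its exact run past these offsets. This only shrinks the set of live configurations.

A *loop* for counter $i$ is an ultimately periodic sequence of instructions with their outcomes, which has no zero of $i$ and whose cycle changes $i$ by some $a<0$. A run *drains* $i$ along the loop if it follows the loop until a zero of $i$ interrupts it.

**Lemma 1 (Misreading).** *Fix a loop for $i$ and a constant $K$. Let $\xi,\xi'$ differ only in the values $v,v'$ of counter $i$, and let the exact run from $\xi'$ drain $i$ along the loop. Assume one of the following:*

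- *$f$ is unbounded and $|v-v'|\le K$;*
- *$f(n)\log n/n\to\infty$ and $|v-v'|\le Kv/\log v$.*

*If $v$ is large enough, a settled run from $\xi$ executes the same instructions and ends in the same configuration.*

We then say that $v$ is *misread* as $v'$.

*Proof.* Let $d=|v-v'|>0$ and $g=\lfloor v/(4|a|d)\rfloor$. In cycles $g,2g,\dots,dg$, slip once at a fixed decrement of $i$: release alone if $v'>v$, and push once more if $v'<v$. The counter stays above $v/2$ meanwhile, and afterwards the two runs coincide.

Among $n\le g$ consecutive exchanges there is at most one slip. Among $n>g$ there are at most $\min(d,2n/g)$. Note that $g\to\infty$ with $v$. Under the first assumption, $d\le f(g)$. Under the second, $g=\Omega(\log v)$. So for $g<n\le v$ the bound $2n/g$ is $O(n/\log n)$, hence at most $f(n)$, while for $n>v$ we have $d\le f(v)$. ∎

*Proof of (a) and (b).* If $f(n)\ge n$ for all $n$, the run that never pushes is an $f$-run. Its counters are constant, which contradicts (L1). The exact instruction sequence of a one-counter machine is finite or ultimately periodic, since either a configuration with value 0 recurs or the zeros cease. This proves (a).

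Let $k=2$ and let $f$ be unbounded. By (L1) the exact run has zeros, so some live configuration has an empty counter. By (L2), the other value $v$ is large in every such configuration. Regarding that counter as never zero gives a one-counter machine. By (L1), its instruction sequence is a loop, whose cycle has some effect $a<0$ and prints nothing.

Misread $v$ as a multiple of $|a|$. The word printed and the state reached at the zero now depend only on the initial state and on which counter was empty. We are again at a live configuration with an empty counter. Iterating contradicts (L1). ∎

For (c), assume $k=3$ and $f(n)\log n/n\to\infty$. Constants in $O$ and $\Omega$ now depend on $M$ only. We choose $R$, $1/\varepsilon$, $K$, $T$, $N$ in this order, each large enough in terms of $M$, $f$ and its predecessors. Lemma 1 is used with $2K$.

**Positions.** A *position* $(p;x,y)$ is a configuration with an empty counter. Here $p$, from a finite set $P$, gives the state and an ordering of the counters, which hold $x,y,0$. Everything below is symmetric in $x$ and $y$.

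The *size* of the position is $s=x+y$, its *ratio* is $x/y$, and its *imbalance* is $\max(x/y,y/x)$. By (L2), live positions have size at least $N$. A *ray* is a set of positions obtained by fixing $p$ and fixing one coordinate at a value below $T$. There are finitely many rays.

**Moves.** Regarding $x$ and $y$ as never zero gives a one-counter machine. Its instruction sequence from $p$ is finite, or has a cycle that changes the three counters by some $a_1,a_2,b$, with $b\ge0$. Call $p$ *dead* if the sequence is finite or $a_1,a_2\ge0$. By (L1), a position with dead $p$ and $x,y\ge T$ is not live.

Otherwise, the *pivot* is the coordinate with negative $a_j$ whose value divided by $|a_j|$ is least. If both coordinates qualify, there is a *tie*. Say the pivot is $x$, and put $\beta=b/|a_1|$ and $\gamma=a_2/|a_1|$. Suppose $|a_1|$ divides $x$, and $x$, $y$ and $y+\gamma x$ are at least a suitable constant $C_0$. Then the exact run drains $x$ at a fixed point of the cycle, and ends in

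$$(p';\ \beta x+c_1,\ y+\gamma x+c_2),\tag{3}$$

where $p',c_1,c_2$ depend only on $p$ and the pivot.

Let $m$ be a positive common multiple of all non-zero counter effects of these cycles and of the simple cycles of $M$. A *move*, from a live position with $x,y\ge T$, misreads a coordinate as a multiple of $m^2$ and then performs (3) with that coordinate as pivot. The move is *plain* if it just rounds down. Its cycle prints nothing by (L1), so its output depends only on $p$.

The *ideal move* is (3) on positive reals, without $c_1$ and $c_2$. It acts on pairs $(p,u)$, where $u=\log(x/y)$. An ideal orbit *stops* at a dead $p$, at a tie, or when $\beta=0$. Moves with $\beta>0$ change the size by a bounded factor.

Put $\delta=K/\log s$. By Lemma 1, we can move as though $u$ had any chosen value within $\delta$ of its true one. The result differs from that of an ideal move by $O(1)$ in each coordinate. If both coordinates are $\Omega(\log s)$, the error in $u$ is $O(1/\log s)$, which is below $\delta/10$ and can be undone at the next move. Hence:

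**(S)** While both coordinates are $\Omega(\log s)$, we can follow an ideal orbit with $u$ accurate to $\delta/10$, and can shift $u$ by up to a further $\delta/2$ at any move.

**Circuits.** When $x/y$ is large, the pivot depends only on $p$: it is $y$ if $a_2<0$, and $x$ otherwise. A move with pivot $x$ and $\beta,\gamma>0$ is then a *collapse*, and yields the ratio $\beta/\gamma+O(y/x)$. Any other ideal move that does not stop changes the ratio by an increasing affine map, either $r\mapsto\beta r$ or $r\mapsto(r+\gamma)/\beta$. So from a large ratio, within $|P|$ moves we meet a stop, a collapse, or a *circuit*, meaning a cycle of these other moves.

One ideal *round* of a circuit has the form

$$(x,y)\mapsto(Ax+Gy,\ By),\qquad A,B>0.$$

The circuit is *closing* if $A<B$, or if $A=B$ and $G<0$. Otherwise it is *open*. At ratios above $\sqrt R$, a closing round lowers the ratio by $\Omega(1)$, and an open round does not lower it. This does not depend on where the round begins.

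If $y$ is never the pivot in the circuit, we call it *passive*. Then $B=1$ and $G=0$, and each actual round adds a fixed integer $d$ to $y$. We also classify circuits by their effect on $y$:

- *growing* if $B>1$, or if $y$ is passive and $d>0$;
- *frozen* if $y$ is passive and $d=0$;
- *shrinking* otherwise.

As $T$ is large, a growing round raises $y$ whatever misreadings are used. In a shrinking round, bounded misreadings suffice to lower $y$.

**Uniform sets.** A set of positions is *uniform* if there are a ray and a word such that, from every live position in the set, some non-empty settled run prints that word and ends on that ray. A set without live positions is uniform.

We shall show that every ray is uniform. Only finitely many sets arise in the argument, and they do not depend on $N$. For each of them we may therefore enlarge $N$ and apply (L2).

**Lemma 2.** *For $p$ on an open circuit, the positions $(p;x,y)$ with $R/2\le x/y\le\log s$ form a uniform set.*

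*Proof.* Take a live such position, with size $s_0$ and second coordinate $y_0\ge s_0/(2\log s_0)$.

If the circuit is growing, then after $t$ rounds $y\ge y_0+t$ and $\log s\le\log s_0+O(t)$. By (S) we can follow the ideal orbit for ever. If it is frozen, then $A\ge1$, and bounded misreadings keep $x$ from falling from round to round. Both contradict (L1).

So the circuit is shrinking. The runs below make at least three rounds, and hence print nothing.

**Case 1** ($y$ passive, $d<0$). Keep $x$ from falling as before. Make $y$ a multiple of $d$ at the start of a round, by fewer than $|d|$ extra pushes at its decrements. Space these $g$ rounds apart, where $f(g)\ge|d|$.

Continue the rounds, also below $T$, until $y$ has a zero. The cycles inside these moves have effect 0 on $y$, so the zero occurs before the first cycle of some move is complete. We do not misread in that move. The place of the zero is fixed by the residue of $y$, and the third counter then has a fixed value below $T$. The run is settled and ends on a fixed ray.

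**Case 2** ($y$ not passive, $B\le1$). Mark one move with pivot $y$, and make all others plain. Let $y_t$ be the value as which $y$ is misread at the marked move of round $t$. It returns there as $By_t+O(1)$. Fix a multiple $y^*$ of $m^2$ such that rounds begun at or above $y^*$ stay above $T$. We arrange that some $y_t$ equals $y^*$.

If $B=1$, take $y_{t+1}=y_t-m^2$.

If $B<1$, there are $\Omega(\log y_0)$ rounds with $y_t\ge\sqrt{y_0}$. In each we can lower $\log y_t$ by a further $\Omega(K/\log y_0)$. The total available exceeds $\log(1/B)$, so we can bring $y_t$ within $O(1)$ of the next lower number of the form $y^*B^{-j}$. Bounded misreadings then follow these numbers down to $y^*$.

From $y^*$, a fixed sequence of bounded misreadings takes $y$ below $T$, onto a fixed ray.

The ratio stays above $\sqrt R$ throughout. For $B=1$, there are $O(y_0)$ rounds, each lowering $x$ by at most $O(1)$. For $B<1$, the relative misreadings and the rounding errors $O(1/y_t)$ have sum $O(1)$, so the log-ratio loses only $O(1)$. ∎

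Say that an ideal orbit *ends* when it stops, or when it is on an open circuit with imbalance at least $R$. A position is *tame* if its imbalance is at most $\varepsilon\log s$.

**Lemma 3.** *Consider a pair $(p,u)$, and the live tame positions with this $p$ and with log-ratio within $\delta/2$ of $u$.*

*(i) If the ideal orbit of $(p,u)$ ends, each of them has a settled run to a ray.*

*(ii) If it does not end, each of them has an infinite $f$-run whose output depends only on $(p,u)$.*

*(iii) For fixed $(p,u)$, those with a specified coordinate in a specified class modulo $m$ form a uniform set.*

*Proof.* We follow the orbit by (S). The danger is that one coordinate becomes too small.

An *excursion* is a maximal part of the orbit with imbalance above $R^2$. Let one begin with imbalance $r$. Within $|P|$ moves it is over, or the orbit ends, or it is on a closing circuit. So it lasts $O(r)$ moves and has imbalance $O(r)$. If $r\le2\varepsilon\log s$, where $s$ is the size at its beginning, the size stays in $[\sqrt s,s^2]$, and (S) applies throughout. This covers an excursion at the initial position.

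We make every later excursion begin with imbalance at most $L=\varepsilon^2\log s$, so that its positions are tame. Suppose one would begin with $r>L$. As $L$ is far above $R^2$, the preceding move, say with pivot $x$, must have $\gamma<0$ and

$$y/x=|\gamma|+\beta/r.$$

Its log-ratio is thus within $O(1/L)$ of a tie. We *substitute* for $r$ a value $r'\le L$ with $r'=\Omega(L)$. This needs a shift of $O(1/L)\le\delta/10$. There are three possibilities.

- The excursion leads to a closing circuit. Choose $r'$ so that the circuit is entered at a ratio which the original orbit attains a whole number of rounds after entry. This is possible because the entry map is increasing and affine, and rounds change the ratio by bounded factors. We rejoin the orbit, omitting only whole rounds. These print nothing, since at least three are still run.
- It leads to a collapse. We rejoin the orbit with error $O(1/L)$, which is corrected at the next move.
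- It leads to the end of the orbit. The same moves reach an end of the same kind.

This proves (ii). For (i), consider the end. A dead $p$ is impossible, and an open circuit is covered by Lemma 2. At a tie, misread either coordinate, say $x$, as the largest multiple of $|a_1|$ with $y+\gamma x\ge C_0$. Then (3) is on a ray determined by $p$ and $y\bmod m$. If $\beta=0$ without a tie, then (3) has the fixed coordinate $c_1<T$; here we shift slightly away from any nearby tie, so that (3) applies.

For (iii), if the orbit does not end, then (ii) and (L2) leave no live position in the set. If it ends, then for large $N$ no substitution is made, and all the positions use the same moves. At each stage one coordinate has a fixed residue modulo $m$: initially the specified one, and later the one just produced, since pivots are multiples of $m^2$. At a tie we misread the other coordinate. The ray and the output are then fixed. ∎

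**Lemma 4.** *For fixed $p$ and $y_0\ge T$, the positions $(p;n,y_0)$ form a uniform set.*

*Proof.* We may take $n$ much larger than $y_0$. Make plain moves. Until a collapse or stop, and while the ratio is large, the values of $y$ do not depend on $n$. If $y$ falls below $T$, or $\beta=0$, we reach a fixed ray. After a collapse, Lemma 3(iii) applies. A dead $p$ is impossible. There remains a circuit.

If it is shrinking, we take $y$ below $T$ by moves independent of $n$. If it is frozen, $y$ is bounded. The bound $s\ge N$ then keeps us on the circuit for ever, contrary to (L1).

Let it be growing. Make $\lfloor c\log n\rfloor$ plain rounds, with $c>0$ depending only on $M$ and so small that the ratio remains above $\sqrt n$. From then on, after $t$ rounds in all, $y\ge t$ and $\log s=O(t)$. So (S) applies as long as we stay on the circuit. An open circuit could be followed for ever, so this one is closing.

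Let $r_j$ be the ratio from which $j$ ideal rounds lead to the ratio $R$. We steer onto some $r_j$.

If $A=B$, consecutive $r_j$ differ by a constant, and one shift suffices.

If $A<B$, the logarithmic distance to the nearest $r_j$ is $O(1)$. The ratio takes $\Theta(\log n)$ rounds to fall to $n^{1/4}$. Each of these ideal rounds changes the distance by $O(n^{-1/4})$, while a shift can reduce it by $\Omega(K/\log n)$. As $K$ is large, we close the distance.

We then follow the orbit to the ratio $R$. The rounds print nothing, and the last move produces a coordinate with a fixed residue modulo $m$. Lemma 3(iii) applies. ∎

**Lemma 5.** *No ray contains a live position.*

*Proof.* We first show that each ray $\{(p;n,y_0)\}$ is uniform. Run exactly, regarding the first counter as never zero.

If another counter has a zero, the first such zero gives a position with one coordinate fixed. It lies on a fixed ray or is covered by Lemma 4.

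Otherwise, by (L1), the run follows a loop whose cycle prints nothing, lowers the first counter, and lowers neither of the others. Misread $n$ as a nearby multiple $n'$ of $m^2$. We reach $(p';\beta n'+c_1,\gamma n'+c_2)$, where $\beta,\gamma\ge0$ and all data other than $n'$ depend only on the ray. The size bound excludes $\beta=\gamma=0$. If exactly one of them is zero, we are on a fixed ray or Lemma 4 applies. If both are positive, Lemma 3(iii) applies.

Now suppose some ray has a live position. Pass from ray to ray for ever by the runs that uniformity provides. Each ray determines the next ray and the word printed on the way. The output is finite or ultimately periodic, contrary to (L1). ∎

It remains to exclude a machine that avoids all rays. We adapt the familiar argument of one-dimensional dynamics that disjoint intervals have limited total length [9].

*Proof of (c).* The exact run has zeros, so there is a live position. By Lemma 5, both coordinates of every live position are at least $T$. If plain moves kept the imbalance above $R$, they would follow a circuit for ever. So some live position has imbalance at most $R$.

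Follow its ideal orbit $(p_t,u_t)$ as in Lemma 3. By Lemmas 3(i) and 5, the orbit does not end. No substitution is called for either, since a tie would then lie within $\delta/2$ of the current log-ratio, and Lemma 3(i) would lead to a ray. We obtain live tame positions of sizes $s_t$, whose log-ratios are within $\delta_t/10$ of $u_t$. Here

$$\delta_t=K/\log s_t,\qquad \log s_t\le\log s_0+Ct,$$

with $C$ depending only on $M$.

Let $J_t=[u_t-\delta_t/4,\ u_t+\delta_t/4]$. By Lemmas 3(i) and 5, no ideal orbit starting in $\{p_t\}\times J_t$ stops. Ideal moves are continuous between ties, and the pivot changes only at a tie. By induction, all these orbits make the same infinite sequence of moves.

Suppose $t<t'$, $p_t=p_{t'}$ and $J_t\cap J_{t'}\ne\emptyset$. Then the moves from time $t$ equal those from time $t'$, so they are periodic, contrary to (L1). Hence intervals $J_t$ with the same $p_t$ are disjoint.

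By tameness, the intervals with $t\le\tau$ lie within $(1+o(1))\log\tau$ of 0 as $\tau\to\infty$. Their total length is therefore at most $(2|P|+o(1))\log\tau$. But it is also at least

$$\sum_{t\le\tau}\frac{K}{2(\log s_0+Ct)}=\Big(\frac{K}{2C}-o(1)\Big)\log\tau.$$

This is a contradiction for $K>4C|P|$. ∎

**Theorem 3 (Number of counters).** *Let $f$ be a budget.*

1. *$\kappa(f)=2$ iff $f$ is bounded.*
2. *$\kappa(f)=3$ if $f$ is unbounded and $\sum f(n)/n^2<\infty$.*
3. *$\kappa(f)=4$ if $f(n)\log n/n\to\infty$ and $f(h)<h$ for some $h$.*
4. *$\kappa(f)\le4$ if $f(h)<h$ for some $h$, and $\kappa(f)=\infty$ otherwise.*

*Proof.* The upper bounds are Theorem 1. For the lower bounds, apply Theorem 2 to a simulation of a machine that prints the Thue–Morse word. ∎

**Conclusion.** With four counters, the encoding of [1] is Turing-complete under every budget that restricts slips at all. Two counters tolerate only bounded budgets, and three give out at $n/\log^{1+o(1)}n$. We leave open whether convergence of $\sum f(n)/n^2$ is also necessary for three counters, and whether the lower bounds hold for simulations that preserve halting alone.
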